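# Stochastic gradient descent on convex losses can sample any distribution and follow limit cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhari and Soatto (2018) describe the steady state of stochastic gradient descent (SGD) by an implicit potential, which is the loss itself when the gradient noise is isotropic. We ask how much of the loss survives otherwise, in a very favorable setting: the loss is strongly convex, and the noise covariance is constant with condition number $1+\epsilon$. We prove that for every $\epsilon>0$ the steady-state law of a fixed number of weights can approximate *any* probability distribution. For $\epsilon=0$ it is always log-concave. Weight decay on a weight also ceases to bound its variance, which can grow like a power of the dimension. Our exponent becomes optimal as the condition number grows, and in that regime two weights can travel around a circle at constant speed. The underlying reason is that, with any amount of anisotropy, SGD can imitate McIntosh's counterexample to the abstract Kato square root problem.

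**Keywords:** stochastic gradient descent, non-isotropic noise, out-of-equilibrium steady states, log-concavity, Brascamp–Lieb inequality, Kato square root problem

## 1 Introduction

The first result of this paper is that convexity of the loss puts no restriction on the marginals of SGD. Let $\rho^{ss}$ be the steady state of continuous-time SGD for a loss $f$ on $\mathbb R^d$ and a constant noise covariance $D$. For every $\kappa>1$ and every $n$,

$$\overline{\big\{\text{law of }(x_1,\dots,x_n)\text{ under }\rho^{ss}\ :\ d\ge n,\ f\text{ strongly convex},\ I\preceq D\preceq\kappa I\big\}}=\mathcal P_2(\mathbb R^n).$$

Here $\mathcal P_2$ is the set of all distributions with finite variance, and the closure is in the Wasserstein metric $\mathbb W_2$. For $\kappa=1$ the steady state is a Gibbs distribution, and all its marginals are log-concave (Prékopa, 1973).

This limits how far the results of Chaudhari and Soatto (2018) can be improved. They show that SGD performs variational inference for a potential $\Phi\propto-\log\rho^{ss}$. This potential is the loss when the noise is isotropic, and it is a convex quadratic when the loss is one. One would hope for a stable version of these facts, saying that nearly isotropic noise and a convex loss give marginals close to those of some convex potential. No such statement holds uniformly in the dimension.

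The second result measures the failure. Weight decay on a single weight bounds its variance if the noise is isotropic or the loss is quadratic. In general the variance can exceed this bound by a factor of order $d^{\gamma(\kappa)}$. The exponent is positive for every $\kappa>1$ and tends to $1$, the largest possible value, as $\kappa\to\infty$.

The third result concerns limit cycles. The example of a cycle given by Chaudhari and Soatto uses a drift that is not a gradient. Later examples use non-convex losses and weight-dependent noise. We obtain a cycle with a strongly convex loss and constant noise. It keeps its phase for a number of turns of order $\sqrt\kappa$.

## 2 Background on continuous-time SGD

For learning rate $\eta$ and batch size $b$, put $\beta^{-1}=\eta/(2b)$. The model of Chaudhari and Soatto is

$$dx=-\nabla f(x)\,dt+\sqrt{2\beta^{-1}D}\;dW(t).\tag{1}$$

In this paper $D$ is constant. We set $\beta=1$ unless stated otherwise, since other values are obtained by rescaling $f$ and time. We do not impose their assumption that the out-of-equilibrium force is divergence-free.

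**Definition 1 (Admissible losses, two-temperature noise).** A loss is *admissible* if it is $C^\infty$ and $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L<\infty$. The set $\mathcal D_\kappa$ consists of the diagonal matrices, of any size, with diagonal entries in $\{1,\kappa\}$.

We write $|y|_S^2=y^\top Sy$ and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The symmetric and anti-symmetric parts of a matrix $M$ are $M_s$ and $M_a$, and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

For $S\succ0$, call a Lipschitz map $A$ an *$S$-monotone field* if $\langle A(y)-A(y'),y-y'\rangle\ge|y-y'|_S^2$. We use the following standard facts about

$$dY=-A(Y)\,dt+\sqrt{2D}\,dW.$$

Solutions driven by the same $W$ approach each other exponentially fast. Sending the starting time to $-\infty$ gives the *stationary solution for $(A,D)$*. It depends only on past increments of $W$, it has moments of all orders, and its law is the unique steady state. Stationary solutions driven by the same $W$ are jointly stationary.

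**Lemma 2 (Coupling).** *Let $Y,Y'$ be the stationary solutions for $(A,D)$ and $(A',D')$, driven by the same $W$. Then*

$$\mathbb E\langle A(Y),Y\rangle=\operatorname{tr}D,\qquad \mathbb E\langle A(Y)-A'(Y'),Y-Y'\rangle=\operatorname{tr}\big[(D^{1/2}-D'^{1/2})^2\big].\tag{2}$$

*If $D=D'$ and $A$ is $S$-monotone, then*

$$\mathbb E|Y-Y'|_S^2\le\mathbb E|A(Y')-A'(Y')|^2_{S^{-1}}.\tag{3}$$

The identities are Itô's formula for $|Y|^2$ and $|Y-Y'|^2$. For (3), add and subtract $A(Y')$ in the second identity and apply Cauchy–Schwarz. All other proofs are in the appendix.

## 3 SGD on convex losses can sample any distribution

**Theorem 3 (Every marginal occurs).** *Let $\kappa>1$, $\nu\in\mathcal P_2(\mathbb R^n)$ and $\delta>0$. There are a dimension $d$, an admissible loss on $\mathbb R^d$ and $D\in\mathcal D_\kappa$ such that the law of $(x_1,\dots,x_n)$ under $\rho^{ss}$ is within $\delta$ of $\nu$ in $\mathbb W_2$.*

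For example, with noise variances that differ by one percent, a weight can spend almost half of its time near $-1$ and almost half near $+1$. The loss nevertheless has a single critical point.

The special form of $D$ plays no role. Write $\lambda_1\ge\dots\ge\lambda_d$ for its eigenvalues.

**Corollary 4 (The noise can be prescribed).** *Given $\kappa>1$, $\nu$ and $\delta$, there is an $N$ with the following property. Let $\beta>0$ and $d\ge N$, and let $D\succeq0$ be any $d\times d$ matrix with $\lambda_N>0$ and $\lambda_N\ge\kappa\lambda_{d-N+1}$. Then for some admissible loss, the marginal of $\rho^{ss}$ along some $n$ orthonormal directions is within $\delta$ of $\nu$ in $\mathbb W_2$.*

This covers every $D$ whose rank lies between $N$ and $d-N$. In high dimension it therefore covers a rank near $1\%$ of $d$, which is what Chaudhari and Soatto measured.

**Corollary 5 (Discrete SGD behaves in the same way).** *Given $\kappa>1$, $\nu$, $\delta$, a learning rate $\eta$ and a batch size $b$, there is a finite set of admissible per-example losses with the following properties. Their gradient covariance is constant, with condition number at most $\kappa$. Mini-batch SGD with replacement has a unique steady state, whose first $n$ coordinates have a law within $\delta$ of $\nu$ in $\mathbb W_1$.*

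### 3.1 Weight decay does not act as a prior

Suppose that $f-\frac12x_1^2$ is convex. In Bayesian terms, $x_1$ has a standard Gaussian prior and the remaining factor is log-concave. For $D=I$ we then have $\operatorname{var}(x_1)\le1$, by the inequality of Brascamp and Lieb (1976),

$$\operatorname{var}(g)\le\mathbb E\big[\nabla g^\top(\nabla^2f)^{-1}\nabla g\big].$$

For a quadratic loss with Hessian $H$ and any $D\preceq\kappa I$, the covariance is $2\int_0^\infty e^{-tH}De^{-tH}dt\preceq\kappa H^{-1}$, so $\operatorname{var}(x_1)\le\kappa$. Both bounds are independent of $d$.

Let $\mathcal V(d,\kappa)$ be the supremum of $\operatorname{var}(x_1)$ over admissible $f$ on $\mathbb R^d$ with $f-\frac12x_1^2$ convex, and over $I\preceq D\preceq\kappa I$. From now on,

$$q=\frac{\kappa-1}{560\sqrt\kappa},\qquad\theta=\arctan q.\tag{4}$$

**Theorem 6 (One weight can be polynomially hot).** *For every $\kappa>1$ there is $c_\kappa>0$ such that, for all $d$,*

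$$c_\kappa\,d^{\,\theta/(\pi-\theta)}\ \le\ \mathcal V(d,\kappa)\ \le\ \big(1+(\sqrt\kappa-1)\sqrt d\big)^2 .$$

The exponent on the left is of order $\kappa-1$ near isotropy, and it is $1-O(\kappa^{-1/2})$ for large $\kappa$.

**Remark 7 (High dimension and flat directions are necessary).** By the upper bound, doubling the variance with $\kappa=1+\epsilon$ requires a dimension of order at least $\epsilon^{-2}$. Also, $\nabla^2f\succeq\mu I$ implies $\operatorname{var}(x_1)\le\kappa/\mu$, by the argument of Bakry and Émery (1985). Any example must therefore have small curvature in some other direction.

### 3.2 Limit cycles

**Theorem 8 (A strongly convex loss can have a limit cycle).** *For every $\delta>0$ there are $c>0$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$. There are an admissible loss, $D\in\mathcal D_\kappa$, a frequency $\omega>0$ and a uniformly distributed phase $\varphi$ such that the stationary solution of (1) satisfies*

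$$\big\|x_1(t)+ix_2(t)-e^{i(\varphi+\omega t)}\big\|\le\delta\qquad\text{for }0\le\omega t\le c\sqrt\kappa .$$

**Remark 9 (The cycle is attracting).** From every initialization, SGD converges to this stationary solution. The statement concerns the projection on two weights; the other weights keep fluctuating. For small $\delta$ the projected law is not log-concave, so neither isotropic noise nor a quadratic loss can produce it.

## 4 Non-isotropic noise creates rotational forces

The constructions use fast weights $u$ to exert a force on slow weights $y$. Let $F(y,u)$ be admissible, with noise $D_y\oplus D_u$. Let $\pi_y$ be the steady state for $(\nabla_uF(y,\cdot),D_u)$. The *averaged field* is

$$\bar A(y)=\int\nabla_yF(y,u)\,\pi_y(du).$$

**Lemma 10 (Averaging).** *(a) The maps $y\mapsto\pi_y$ (in $\mathbb W_2$) and $\bar A$ are Lipschitz. If $\nabla^2F\succeq S\oplus0$ with $S\succ0$, then $\bar A$ is $S$-monotone.*

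*(b) Let $(Y^\epsilon,U^\epsilon)$ be the stationary solution of (1) for the admissible loss $F(y,u/\epsilon)$. Let $\bar Y$ be the stationary solution for $(\bar A,D_y)$, driven by the same noise as $Y^\epsilon$. Then $\|Y^\epsilon-\bar Y\|\to0$ as $\epsilon\to0$.*

For isotropic noise, $\bar A$ is the gradient of a free energy. A single weight at a different temperature is enough to change this.

**Lemma 11 (Four fast weights produce a torque).** *For every $\kappa>1$ there are $q'>2q$ and an admissible $G(\xi,u)$ on $\mathbb R^2\times\mathbb R^4$ whose averaged field $a$, for $D_u=\operatorname{diag}(\kappa,1,1,1)$, satisfies*

$$|a(\xi)-(I+q'J)\xi|\le C_\kappa|\xi|^2\qquad\text{for all }\xi.$$

**Definition 12 (Sectorial matrices).** A real matrix $M$ is *sectorial* if $M_s\succ0$ and $|\operatorname{Im}\zeta^*M\zeta|\le q\operatorname{Re}\zeta^*M\zeta$ for all complex vectors $\zeta$, with $q$ as in (4). The second condition says that $M_s^{-1/2}M_aM_s^{-1/2}$ has operator norm at most $q$.

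Many weakly coupled copies of $G$ reproduce any such matrix.

**Lemma 13 (SGD imitates every sectorial drift).** *Let $M$ be a sectorial $m\times m$ matrix. Let $g$ be smooth, with bounded Hessian and $\nabla^2g\succeq-\frac14M_s$. Let $Y$ be the stationary solution for the field $My+\nabla g(y)$ and a noise $D_y\in\mathcal D_\kappa$.*

*There are at most $m/2$ matrices $T_k\in\mathbb R^{2\times m}$, with $\sum_kT_k^\top T_k\preceq\frac12M_s$, such that the following holds. For all positive integers $N_k$ and all $\delta>0$, there are an admissible $f$ in dimension $m+4\sum_kN_k$ and $D\in\mathcal D_\kappa$ with $\nabla^2f\succeq\frac14M_s\oplus0$, for which the first $m$ coordinates $X$ of the stationary solution of (1) satisfy*

$$\mathbb E|X-Y|_{M_s}^2\le\delta+C_\kappa\sum_k\frac{\mathbb E|T_kY|^4}{N_k}.\tag{5}$$

## 5 Rotational forces concentrate heat in one direction

For a symmetric drift $M$ and identity noise, the steady-state covariance is $M^{-1}$. For a sectorial drift it need not be comparable to $M_s^{-1}$, however small $q$ is.

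**Lemma 14 (A small rotation gives a large variance).** *For every $m$ there are a sectorial $m\times m$ matrix $M$ and a row vector $\ell$ with $\ell^\top\ell\preceq M_s$, such that the stationary solution $Y$ for $(M,I)$ satisfies*

$$\mathbb E(\ell Y)^2\ge\tfrac12\,\theta\cot\theta\cdot m^{2\theta/\pi}.$$

The matrix is $M=\Lambda B\Lambda$, where $B$ is Toeplitz and $\Lambda$ is diagonal with geometrically spaced entries. This form is due to McIntosh (1972); see Auscher (2001, Sec. 3). Each coordinate lives on its own time scale. When a slow coordinate fluctuates, the rotational force displaces the faster ones, and these displacements reinforce one another in the direction $\ell$.

In such a direction the fluctuations are large compared with the scale set by the curvature. We can couple further weights to an arbitrary function of these fluctuations, and the existing curvature absorbs the resulting non-convexity.

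**Lemma 15 (Any function of a hot direction can be read out).** *Let $\psi\in C_c^\infty(\mathbb R^k;\mathbb R^n)$ and $\delta>0$. There is $\epsilon_0>0$, depending only on $\psi$ and $\delta$, with the following property. Let $\kappa>1$, let $M$ be sectorial, and let $Y$ be the stationary solution for $(M,D_y)$ with $D_y\in\mathcal D_\kappa$. Let $\ell$ be a matrix with $k$ rows and $\ell^\top\ell\preceq\epsilon_0M_s$. Then there are $\tau>0$, an admissible loss and $D\in\mathcal D_\kappa$ whose stationary solution can be coupled with $Y$ so that*

$$\big\|(x_1,\dots,x_n)(t)-\psi(\ell Y(\tau t))\big\|\le\delta\qquad\text{for all }t.$$

Theorem 3 follows from Lemmas 14 and 15, because every distribution is the image of a Gaussian.

## 6 Related work

**Steady states of SGD:** For quadratic losses the steady state is an explicit Gaussian (Kwon et al., 2005; Mandt et al., 2017; Kunin et al., 2021). Azizian et al. (2024) describe general losses at the large-deviation scale, in fixed dimension. For convex losses, known concentration bounds depend on the smallest curvature or on the global growth of the loss (Bakry and Émery, 1985; Altschuler and Talwar, 2022). Theorem 6 shows that curvature along the direction of interest cannot replace them. We know of no earlier version of Theorem 3, or of the lower bound in Theorem 6.

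**Cycles:** In Example 19 of Chaudhari and Soatto (2018), the drift has non-zero curl at the origin. Damian et al. (2021) give an example of SGD cycling along a circle of minimizers, and Li et al. (2021) prove this for a variant. Those losses are non-convex and the noise depends on the weights. Theorem 8 needs neither feature.

**Systems with several temperatures:** Two heat baths create a circulating current in a quadratic potential (Filliger and Reimann, 2007), and media out of equilibrium can exert rotational forces on a slow probe (Basu et al., 2015). Lemma 11 builds on these ideas. Its additional content is joint convexity and a torque-to-stiffness ratio of order $(\kappa-1)/\sqrt\kappa$. Alberici et al. (2024) study slow and fast variables held at different temperatures. The proof of Lemma 10 is the freezing argument of Khasminskii (1968).

**Kato's square root problem:** McIntosh (1972) showed that the square root of a sectorial operator need not be controlled by its quadratic form. Maas and van Neerven (2009) relate this property to Riesz transforms of non-symmetric Ornstein–Uhlenbeck operators. Lemma 14 is a quantitative, finite-dimensional form of McIntosh's example, computed with the classical Toeplitz matrix of a jump symbol (Fisher and Hartwig, 1968). The new step is to realize it by a convex gradient drift with nearly isotropic noise.

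## 7 Discussion

Without a bound on the dimension, convexity of the loss and near-isotropy of the noise say nothing about the low-dimensional marginals of SGD. A theory of the implicit potential needs further hypotheses.

Our losses are designed for the purpose and are badly conditioned. Near isotropy, their dimension is very large. We make no claim that trained networks behave like them.

Two questions remain open. The first is the exact growth of $\mathcal V(d,\kappa)$ for fixed $\kappa$. The second is whether the number of coherent turns in Theorem 8 can be unbounded at fixed $\kappa$.

## References

- Alberici, D., Macris, N., and Mingione, E. (2024). On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures. *Ann. Henri Poincaré*.
- Altschuler, J. M. and Talwar, K. (2022). Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.
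- Auscher, P. (2001). Lectures on the Kato square root problem. arXiv:math/0108029.
- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Basu, U., Maes, C., and Netočný, K. (2015). Statistical forces from close-to-equilibrium media. *New J. Phys.* 17.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Chaudhari, P. and Soatto, S. (2018). Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*. arXiv:1710.11029.
- Damian, A., Ma, T., and Lee, J. D. (2021). Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.
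- Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Filliger, R. and Reimann, P. (2007). Brownian gyrator: a minimal heat engine on the nanoscale. *Phys. Rev. Lett.* 99.
- Fisher, M. E. and Hartwig, R. E. (1968). Toeplitz determinants: some applications, theorems, and conjectures. *Adv. Chem. Phys.* 15.
- Khasminskii, R. Z. (1968). On the principle of averaging for Itô's stochastic differential equations. *Kybernetika* 4.
- Kunin, D., Sagastuy-Brena, J., Gillespie, L., Margalit, E., Tanaka, H., Ganguli, S., and Yamins, D. (2021). The limiting dynamics of SGD: modified loss, phase space oscillations, and anomalous diffusion. arXiv:2107.09133.
- Kwon, C., Ao, P., and Thouless, D. J. (2005). Structure of stochastic dynamics near fixed points. *PNAS* 102.
- Li, Z., Wang, T., and Arora, S. (2021). What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.
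- Maas, J. and van Neerven, J. (2009). Boundedness of Riesz transforms for elliptic operators on abstract Wiener spaces. *J. Funct. Anal.* 257. arXiv:0804.1432.
- Mandt, S., Hoffman, M. D., and Blei, D. M. (2017). Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18.
- McIntosh, A. (1972). On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.* 32.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

## Appendix A: Proofs

Sections A.1–A.5 deduce the results of Section 3 from the lemmas. Sections A.6–A.10 prove the lemmas, each from earlier lemmas only.

### A.1 Theorem 3

The measure $\nu$ is the image of $\mathcal N(0,1)$ under a Borel map, which is square-integrable because $\nu\in\mathcal P_2$. Choose $\psi\in C_c^\infty(\mathbb R;\mathbb R^n)$ within $\delta/2$ of this map in $L^2(\mathcal N(0,1))$. Let $\epsilon_0$ be given by Lemma 15 for $\psi$ and $\delta/2$.

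Take $m$ in Lemma 14 so large that $v=\mathbb E(\ell Y)^2\ge1/\epsilon_0$, and put $\ell'=\ell/\sqrt v$. Then $\ell'^\top\ell'\preceq\epsilon_0M_s$ and $\ell'Y\sim\mathcal N(0,1)$. Lemma 15 gives a marginal within $\delta/2$ of the law of $\psi(\ell'Y)$, and hence within $\delta$ of $\nu$. ∎

### A.2 Corollary 4

Let $f_0$ and $D^0$ be given by Theorem 3, and let $N$ be their dimension. Put $\lambda=\lambda_N/\kappa$. Since $\lambda_N>\lambda_{d-N+1}$, the top $N$ and bottom $N$ eigenvectors of $D$ form disjoint sets. Pair them up.

The plane of the $i$-th pair is invariant under $D$, and its Rayleigh quotients cover $[\lambda,\kappa\lambda]$. It therefore contains a unit vector $o_i$ with $o_i^\top Do_i=\lambda D^0_{ii}$. The matrix $O$ with columns $o_i$ satisfies $O^\top O=I$ and $O^\top DO=\lambda D^0$. Take

$$f(x)=\lambda\beta^{-1}f_0(O^\top x)+\tfrac12|x-OO^\top x|^2 .$$

Then $O^\top x$ solves the equation for $f_0$ and $D^0$ at unit temperature, with time multiplied by $\lambda\beta^{-1}$. ∎

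### A.3 Corollary 5

Take $f$ and $D$ from Theorem 3 with accuracy $\delta/2$. Let $\xi_j$ range over the $2d$ vectors $\pm\sqrt d\,D^{1/2}e_i$, which have mean zero and covariance $D$. For $h>0$ define

$$f_j(x)=\eta^{-1}\big(hf(x)+\sqrt{2hb}\;\xi_j\cdot x\big).$$

The gradient covariance is $2hb\eta^{-2}D$. One step of SGD is $x^+=x-h\nabla f(x)+\sqrt{2h}\,\zeta$, where $\zeta$ is bounded, has mean zero and covariance $D$, and has a law independent of $h$.

For $h\le1/(2L)$ each step contracts distances by the factor $1-\mu h$. There is thus a unique steady state $\rho_h$, and its second moment about the minimizer of $f$ is at most $2\operatorname{tr}D/\mu$. In particular, the $\rho_h$ are tight.

Let $\mathcal L$ be the generator of (1) and let $\phi\in C_c^\infty$. The function $h^{-1}(\mathbb E\phi(x^+)-\phi(x))$ vanishes outside a fixed compact set. By Taylor's formula it converges uniformly to $\mathcal L\phi$ as $h\to0$. Every weak limit $\rho$ of the $\rho_h$ therefore satisfies $\int\mathcal L\phi\,d\rho=0$ for all $\phi\in C_c^\infty$.

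For a diffusion with Lipschitz coefficients, a probability measure with this property is stationary (Echeverría's theorem; Ethier and Kurtz, 1986, Thm. 4.9.17). Hence $\rho_h\to\rho^{ss}$ weakly. The convergence also holds in $\mathbb W_1$, because the second moments are bounded. Choose $h$ small. ∎

### A.4 Theorem 6

*Upper bound.* Let $X$ and $X'$ be the stationary solutions for $(\nabla f,D)$ and $(\nabla f,I)$. By convexity of $f-\frac12x_1^2$ and (2),

$$\|X_1-X_1'\|^2\le\mathbb E\langle\nabla f(X)-\nabla f(X'),X-X'\rangle\le(\sqrt\kappa-1)^2d.$$

The Brascamp–Lieb inequality gives $\operatorname{var}(X'_1)\le1$. The triangle inequality for standard deviations gives the bound.

*Lower bound.* Put $\alpha=\theta/\pi<\frac12$ and $v_0=\frac12\theta\cot\theta\cdot m^{2\alpha}$. Take $M,\ell,Y$ from Lemma 14, and apply Lemma 13 with $g=0$.

Let $v_k=\mathbb E|T_kY|^2$. By (2) we have $\mathbb E|Y|^2_{M_s}=m$, so $\sum_kv_k\le m/2$. Since $Y$ is a centered Gaussian, $\mathbb E|T_kY|^4\le3v_k^2$. Choose

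$$N_k=1+\lfloor Nv_k\rfloor,\qquad N=12C_\kappa m/v_0,\qquad\delta=v_0/8.$$

Then (5) gives $\|\ell X-\ell Y\|^2\le v_0/4$, so $\operatorname{var}(\ell X/2)\ge v_0/16$. The function $f-\frac12(\ell y/2)^2$ is convex. The dimension is at most $3m+2Nm\le C'_\kappa m^{2-2\alpha}$.

A rotation and a dilation turn the linear form $\ell y/2$ into the first coordinate. The rotation preserves the spectrum of $D$. The dilation, applied to the argument of $f$, only changes the unit of time.

Finally, $\mathcal V$ is non-decreasing in $d$, since we may add independent quadratic coordinates, and $\mathcal V\ge1$. Taking the largest $m$ with $C'_\kappa m^{2-2\alpha}\le d$ gives the exponent $\alpha/(1-\alpha)=\theta/(\pi-\theta)$. ∎

### A.5 Theorem 8

Identify $\mathbb R^2$ with $\mathbb C$. Choose $\psi\in C_c^\infty$ within $\delta/3$ of $s/|s|$ in $L^2(\mathcal N(0,I))$. Let $\epsilon_0$ be given by Lemma 15 for $\psi$ and $\delta/3$, and put $\kappa_0=\max(2,1/\epsilon_0)$. For $\kappa\ge\kappa_0$, that lemma applies to

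$$M=I-qJ,\qquad D_y=\kappa I,\qquad\ell=\kappa^{-1/2}I.$$

The process $s=\ell Y$ solves $ds=-(1-iq)s\,dt+\sqrt2\,dW$. Thus $e^{-iqt}s(t)$ is a standard stationary Ornstein–Uhlenbeck process, whose law does not depend on $q$. Put $e^{i\varphi}=s(0)/|s(0)|$. By continuity of paths and bounded convergence, there is $t_0=t_0(\delta)>0$ such that

$$\big\|s(t)/|s(t)|-e^{i(\varphi+qt)}\big\|\le\delta/3\qquad\text{for }0\le t\le t_0.$$

With $\omega=q\tau$, the three errors add up to at most $\delta$ whenever $0\le\omega t\le qt_0$. For $\kappa\ge2$ we have $q\ge\sqrt\kappa/1120$. ∎

### A.6 Lemma 10

Let $\mu I\preceq\nabla^2F\preceq LI$.

(a) Let $U,U'$ be the stationary fast solutions at $y,y'$, driven by the same noise. By (3), $\|U-U'\|\le(L/\mu)|y-y'|$. This proves both Lipschitz claims. By (2), $\mathbb E\langle\nabla_uF(y,U)-\nabla_uF(y',U'),U-U'\rangle=0$. Therefore

$$\langle\bar A(y)-\bar A(y'),y-y'\rangle=\mathbb E\big\langle\nabla F(y,U)-\nabla F(y',U'),\,(y-y',U-U')\big\rangle\ge|y-y'|_S^2 .$$

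(b) Constants below do not depend on $\epsilon\le1$. Write $Y=Y^\epsilon$ and $V=U^\epsilon/\epsilon$, so that

$$dY=-\nabla_yF(Y,V)\,dt+\sqrt{2D_y}\,dW^y,\qquad dV=-\epsilon^{-2}\nabla_uF(Y,V)\,dt+\epsilon^{-1}\sqrt{2D_u}\,dW^u .$$

The first identity in (2) reads $\mathbb E\langle\nabla F(Y,V),(Y,V)\rangle=\operatorname{tr}D_y+\operatorname{tr}D_u$. Strong convexity gives $\|Y\|+\|V\|\le C$. Hence $\|Y_t-Y_0\|\le C\sqrt t$ for $t\le1$.

Put $\Delta=Y-\bar Y$ and $Z=\nabla_yF(Y,V)-\bar A(Y)$. Then $\dot\Delta=-(\bar A(Y)-\bar A(\bar Y))-Z$, and $\Delta$, $\dot\Delta$ and $Z$ are bounded in $L^2$. By stationarity, $\mathbb E\langle\dot\Delta,\Delta\rangle=0$. Using (a) at time $t=\epsilon$,

$$\mu\|\Delta\|^2\le-\mathbb E\langle Z_\epsilon,\Delta_\epsilon\rangle\le C\epsilon+C\,\big\|\mathbb E[Z_\epsilon\mid\mathcal F_0]\big\|,\tag{6}$$

where $\mathcal F_0$ is generated by the noise before time $0$.

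Let $\hat V$ solve the equation for $V$ with $Y_t$ replaced by $Y_0$ and with $\hat V_0=V_0$. Strong convexity gives

$$|V_t-\hat V_t|\le L\epsilon^{-2}\int_0^te^{-\mu(t-s)/\epsilon^2}|Y_s-Y_0|\,ds,$$

so $\|V_\epsilon-\hat V_\epsilon\|\le C\sqrt\epsilon$. Consequently $Z_\epsilon$ is within $C\sqrt\epsilon$ of $\nabla_yF(Y_0,\hat V_\epsilon)-\bar A(Y_0)$ in $L^2$.

Given $\mathcal F_0$, the law of $\hat V_\epsilon$ is within $Ce^{-\mu/\epsilon}(1+|Y_0|+|V_0|)$ of $\pi_{Y_0}$ in $\mathbb W_2$, by contraction and (a). The right side of (6) is therefore $O(\sqrt\epsilon)$. ∎

### A.7 Lemma 11

*Step 1: a Gaussian computation.* Write $u=(v,z)\in\mathbb R^3\times\mathbb R$ and $\sigma=\sqrt\kappa$. Put

$$H=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad\hat H=H\oplus\sigma,\qquad\mathcal L=\operatorname{tr}(D_u\nabla^2)-\hat Hu\cdot\nabla .$$

Let $\pi_0$ be the Gaussian steady state of $\mathcal L$. Under $\pi_0$, the variable $z$ is independent of $v$ and has variance $1/\sigma$. The covariance of $v$ is $\Sigma=H^{-1}+(\kappa-1)\Sigma_1$, where

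$$\Sigma_1=\frac1{112}\begin{pmatrix}67&-22&7\\-22&14&-6\\7&-6&3\end{pmatrix},\qquad H\Sigma_1=\frac1{112}\begin{pmatrix}112&-30&8\\30&0&-2\\-8&2&0\end{pmatrix}.$$

Indeed, the second matrix shows that $H\Sigma_1+\Sigma_1H=2e_1e_1^\top$.

Index the two components of $\xi$ by $j,k\in\{2,3\}$. For a pair of functions $\phi=(\phi_2,\phi_3)$ of $u$, define

$$h_j=-\mathcal L\phi_j,\qquad P_{jk}=\nabla h_j\cdot\hat H^{-1}\nabla h_k,\qquad R[\phi]_{jk}=\mathbb E_{\pi_0}\big[P_{jk}-\nabla\phi_j\cdot\nabla h_k\big].$$

Take first $\phi_j=zv_j$. Then $h_j=z\,e_j^\top(H+\sigma I)v$, and

$$\hat H^{-1}\nabla h_j-\nabla\phi_j=\big(\sigma zH^{-1}e_j,\ \sigma^{-1}e_j^\top Hv\big).$$

Taking the inner product with $\nabla h_k$ and averaging,

$$R[\phi]_{jk}=\big(I+\sigma H^{-1}+H\Sigma+\sigma^{-1}H\Sigma H\big)_{jk}.$$

The anti-symmetric part of this $2\times2$ matrix is $\frac{\kappa-1}{56}J$. Its symmetric part is the lower $2\times2$ block of $2I+\sigma H^{-1}+\sigma^{-1}H\Sigma H$, which is positive definite. The lower blocks of $H^{-1}$, $H$ and $H\Sigma_1H$ have traces $\frac74$, $4$ and $\frac{15}{56}$. Hence

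$$2\sqrt{\det R[\phi]_s}\le\operatorname{tr}R[\phi]=4+\frac{7\sigma}4+\frac4\sigma+\frac{15}{56}\cdot\frac{\sigma^2-1}{\sigma}<10\sigma .$$

For $R=R[\phi]$ it follows that

$$R_s\succ0,\qquad R_s^{-1/2}RR_s^{-1/2}=I+q'J,\qquad q'>\frac{\kappa-1}{280\,\sigma}=2q.\tag{7}$$

Now multiply $\phi_j$ by $\vartheta(u/p)$, where $\vartheta\in C_c^\infty$ equals $1$ near the origin. As $p\to\infty$, the derivatives up to order three converge pointwise and are bounded by a fixed polynomial. Thus $R[\phi]$ converges. Since (7) is an open condition, we can fix $\phi_j\in C_c^\infty$ and $\iota>0$ such that $R=R[\phi]+\iota I$ satisfies (7) for some $q'>2q$. From here on, $h$ and $P$ have compact support.

*Step 2: a convex function.* Put

$$E(\xi,u)=\xi\cdot h(u)+\tfrac12\xi^\top P(u)\xi,\qquad G_0=\tfrac12u^\top\hat Hu+\tfrac\iota2|\xi|^2+E .$$

At $\xi=0$, the Hessian of $G_0$ has $uu$-block $\hat H$ and Schur complement $\iota I$. It is constant for $u$ outside a compact set, so it is uniformly positive definite. The same then holds on $\{|\xi|\le3r\}\times\mathbb R^4$ for some $r>0$.

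Let $\chi(\xi)\in[0,1]$ be smooth, equal to $1$ for $|\xi|\le2r$ and to $0$ for $|\xi|\ge3r$. Let $\Omega(\xi)$ be smooth and convex with bounded Hessian, with $\Omega=0$ for $|\xi|\le r$ and $\nabla^2\Omega\succeq I$ for $|\xi|\ge2r$. A radial function whose profile has a smoothed step as its second derivative will do. Define

$$G_1=\tfrac12u^\top\hat Hu+\tfrac\iota2|\xi|^2+\chi E+C_0\Omega .$$

For $|\xi|\le2r$ this is $G_0+C_0\Omega$, whose Hessian is uniformly positive definite. For $|\xi|\ge2r$, the $uu$-block is $(1-\chi)\hat H+\chi\nabla_u^2G_0$, which is uniformly positive definite. In that region the mixed block is bounded independently of $C_0$, and the $\xi\xi$-block is at least $(C_0-C)I$. Hence $G_1$ is admissible for large $C_0$.

*Step 3: the averaged field.* Let $\pi_\xi$ and $a_1$ be the fast steady state and the averaged field of $G_1$. At $\xi=0$ the steady state is the Gaussian $\pi_0$ of Step 1. For $|\xi|<r$,

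$$a_1(\xi)=\mathbb E_{\pi_\xi}\big[h+(P+\iota I)\xi\big].$$

The fast generator is $\mathcal L-\nabla_uE\cdot\nabla$. Applying it to $\phi_j$ and using stationarity,

$$\mathbb E_{\pi_\xi}h_j=-\sum_k\xi_k\,\mathbb E_{\pi_\xi}[\nabla\phi_j\cdot\nabla h_k]+O(|\xi|^2).$$

The functions $P$ and $\nabla\phi_j\cdot\nabla h_k$ are Lipschitz, and $\mathbb W_2(\pi_\xi,\pi_0)\le C|\xi|$ by Lemma 10. Therefore $|a_1(\xi)-R\xi|\le C|\xi|^2$ for $|\xi|<r$. The bound extends to all $\xi$ because $a_1$ is Lipschitz. By (7), the function $G(\xi,u)=G_1(R_s^{-1/2}\xi,u)$ has the required property. ∎

### A.8 Lemma 13

The normal form of an anti-symmetric matrix gives

$$M_s^{-1/2}M_aM_s^{-1/2}=\sum_kq_k\,O_k^\top JO_k,\qquad0\le q_k\le q,$$

where the rows of the $2\times m$ matrices $O_k$ together form an orthonormal set. Put

$$T_k=\sqrt{q_k/q'}\;O_kM_s^{1/2},\qquad S=M_s-\sum_kT_k^\top T_k .$$

Since $q'>2q$, we have $\sum_kT_k^\top T_k\preceq\frac12M_s\preceq S$. Moreover, $M=S+\sum_kT_k^\top(I+q'J)T_k$. Define

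$$F(y,u)=\tfrac12y^\top Sy+g(y)+\sum_k\sum_{i=1}^{N_k}G\big(T_ky/\sqrt{N_k},\,u^{k,i}\big),$$

where each $u^{k,i}\in\mathbb R^4$ has its own noise $\operatorname{diag}(\kappa,1,1,1)$. The function $F$ is admissible, and $\nabla^2F\succeq\frac14M_s\oplus0$. Both properties pass to $f(y,u)=F(y,u/\epsilon)$.

Given $y$, the blocks $u^{k,i}$ are independent. By Lemma 11,

$$\bar A(y)=Sy+\nabla g(y)+\sum_k\sqrt{N_k}\,T_k^\top a\big(T_ky/\sqrt{N_k}\big)=My+\nabla g(y)+\sum_kT_k^\top r_k(y),$$

with $|r_k(y)|\le C_\kappa|T_ky|^2/\sqrt{N_k}$. The inequality $\sum_kT_k^\top T_k\preceq M_s$ gives $|\sum_kT_k^\top r_k|^2_{M_s^{-1}}\le\sum_k|r_k|^2$.

By Lemma 10(a), $\bar A$ is $\frac14M_s$-monotone. So (3) yields

$$\mathbb E|\bar Y-Y|^2_{M_s}\le16\,C_\kappa^2\sum_k\mathbb E|T_kY|^4/N_k .$$

Lemma 10(b) with $\epsilon$ small gives (5), after renaming the constant. ∎

### A.9 Lemma 14

Put $\alpha=\theta/\pi\in(0,\frac12)$. For a small parameter $t>0$, define

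$$B_{jk}=\frac{\alpha}{\alpha+j-k},\qquad\Lambda=\operatorname{diag}(t,t^2,\dots,t^m),\qquad M=\Lambda B\Lambda,\qquad\ell=\sqrt{\frac{\theta\cot\theta}{m}}\;\mathbf 1^\top\Lambda .$$

*Step 1: the sector condition.* Integrating term by term,

$$\zeta^*B\zeta=\frac{\theta}{\sin\theta}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\alpha s}\,\Big|\sum_k(-1)^k\zeta_ke^{-iks}\Big|^2ds .$$

Since $|\alpha s|\le\theta$, the matrix $B$ is sectorial and $B_s\succeq\theta\cot\theta\cdot I$. Hence $M$ is sectorial and $\ell^\top\ell\preceq M_s$.

*Step 2: a triangular factorization.* Let $s_k=\prod_{l=1}^{k-1}\frac l{l-\alpha}$. Define an upper triangular matrix $U$ by the partial fractions

$$r_k(x)=s_k\,\frac{\prod_{j<k}(x-j-\alpha)}{\prod_{j\le k}(x-j)}=\sum_{j\le k}\frac{U_{jk}}{x-j}.$$

The residue at $x=k$ gives $U_{kk}=1$. Letting $x\to\infty$ gives $\sum_jU_{jk}=s_k$. Also $(BU)_{jk}=\alpha\,r_k(j+\alpha)$, which vanishes for $j<k$. Thus $BU$ is lower triangular, with diagonal entries

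$$p_k=s_k\prod_{l=1}^{k-1}\frac{l}{l+\alpha}.$$

*Step 3: the covariance.* Let $\Sigma$ be the covariance of $\Lambda Y$, and put $\Gamma=B\Sigma$. The Lyapunov equation is $\Lambda^2\Gamma+\Gamma^\top\Lambda^2=2\Lambda^2$, that is,

$$\Gamma_{kk}=1,\qquad\Gamma_{jk}=-t^{2(k-j)}\Gamma_{kj}\quad(j<k).$$

Since $\operatorname{tr}(B_s\Sigma)=\operatorname{tr}\Gamma=m$, the matrices $\Sigma$ and $\Gamma$ stay bounded as $t\to0$. For any limit point $\Sigma_0$, the matrix $B\Sigma_0$ is therefore lower triangular with unit diagonal. It follows that

$$U^{-1}\Sigma_0U^{-\top}=(BU)^{-1}(B\Sigma_0)\,U^{-\top}$$

is lower triangular with diagonal entries $1/p_k$. It is also symmetric, so it is diagonal. Consequently,

$$\lim_{t\to0}\mathbf 1^\top\Sigma\mathbf 1=\sum_{k=1}^m\frac{s_k^2}{p_k}=\sum_{k=1}^m\prod_{l=1}^{k-1}\frac{l+\alpha}{l-\alpha}\ \ge\ \sum_{k=1}^mk^{2\alpha}\ \ge\ \frac{m^{1+2\alpha}}{1+2\alpha}.$$

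The first inequality uses $\log\frac{l+\alpha}{l-\alpha}\ge2\alpha/l$. Since $1+2\alpha<2$ and $\mathbb E(\ell Y)^2=\theta\cot\theta\cdot\mathbf 1^\top\Sigma\mathbf 1/m$, any sufficiently small $t$ proves the lemma. ∎

### A.10 Lemma 15

Put $L_0=8(1+\sup|\psi|)$. For $x\in\mathbb R^n$ and $s\in\mathbb R^k$, define

$$w(x,s)=-L_0\sum_{j=1}^n\psi_j(s)\,\sin\frac{x_j-\psi_j(s)}{L_0}.$$

The first and second derivatives of $w$ are bounded. We have $\nabla_x^2w\succeq-\frac18I$, and $x+\nabla_xw$ vanishes at $x=\psi(s)$. Hence, for a constant $C$ depending only on $\psi$,

$$\langle x-\psi(s),\,x+\nabla_xw\rangle\ge\tfrac78|x-\psi(s)|^2,\qquad|\nabla_sw|\le C,\qquad\nabla^2w\succeq-\big(\tfrac14I\oplus CI\big).\tag{8}$$

Choose $K$ with $\sqrt{2n/K}\le\delta/3$. Then choose $\epsilon_0$ with $CK\epsilon_0\le\min(\frac14,\frac\delta3)$.

For $\tau\in(0,1]$, consider in variables $(x,y')$ the matrix and the function

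$$\hat M=KI\oplus\tau M,\qquad g(x,y')=K\,w(x,\sqrt\tau\,\ell y').$$

The matrix $\hat M$ is sectorial, and (8) gives $\nabla^2g\succeq-\frac14\hat M_s$. Let $(x,y')$ be the stationary solution for the field $\hat M(x,y')+\nabla g$ and the noise $I\oplus D_y$. In terms of $y=\sqrt\tau\,y'$,

$$dx=-K(x+\nabla_xw)\,dt+\sqrt2\,dW^x,\qquad dy=-\tau\big(My+K\ell^\top\nabla_sw\big)\,dt+\sqrt{2\tau D_y}\,dW^y,$$

where $w$ is evaluated at $(x,\ell y)$.

*The hot direction is barely disturbed.* Let $y^0$ be the stationary solution of the second equation without the term in $w$. It is a copy of $t\mapsto Y(\tau t)$. Stationarity of $|y-y^0|^2$ gives

$$\epsilon_0^{-1}\|\ell(y-y^0)\|^2\le\mathbb E|y-y^0|^2_{M_s}\le CK\,\|\ell(y-y^0)\| .$$

Hence $\|\ell(y-y^0)\|\le CK\epsilon_0$, and $\|y\|$ is bounded uniformly in $\tau$. After dividing $\epsilon_0$ by $1+\operatorname{Lip}(\psi)$, we obtain $\|\psi(\ell y)-\psi(\ell y^0)\|\le\delta/3$.

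*The output follows the hot direction.* Put $e=x-\psi(\ell y)$. The process $\psi(\ell y)$ has drift at most $C'\tau(1+|y|)$ and quadratic variation rate at most $C'\tau$, where $C'$ is independent of $\tau$. Itô's formula for $|e|^2$, stationarity and (8) give

$$\tfrac78K\|e\|^2\le n+C''\tau(1+\|e\|),$$

with $C''$ independent of $\tau$. For small $\tau$ this implies $\|e\|\le\sqrt{2n/K}\le\delta/3$.

Fix such a $\tau$ and apply Lemma 13 to $\hat M$ and $g$. The fourth moments in (5) are finite. Taking the $N_k$ large therefore gives an admissible loss whose first $n$ weights are within $\delta/3$ of $x$ in $L^2$. The three errors add up to at most $\delta$, and by joint stationarity the bound holds at every time. ∎
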